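# Degree-Uniform Convergence of the Multiclass Mean-Field Game for Misinformation Spread in the Internet of Battlefield Things

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abuzainab and Saad modeled misinformation in the Internet of Battlefield Things (IoBT) by a multiclass mean-field game. They proved that the finite game converges to it for short horizons, bounded degrees, and a fixed finite set of classes. This paper bounds the mean-square error of the link statistics, uniformly in time, by $C/N_e$, where $N_e=(\sum_j k_j)^2/\sum_j k_j^2$ is computed from the degrees $k_j$. The constant does not depend on the network size, the number of classes, or the maximum degree $K_{\max}$. Three hypotheses are needed:

- the costs are strongly convex, with bounds scaled by the degree;
- the mean-field game satisfies a stability inequality;
- either $\langle k^2\rangle/\langle k\rangle$ is bounded, or the initial infection level is bounded below and $N_e\ge C\log(2K_{\max})$.

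Stability is proved for short horizons, with a limit independent of $K_{\max}$. It is also proved for every horizon when infection costs exceed a horizon-independent threshold, under explicit conditions on the rates and with either bounded degrees or a positive initial infection level. The order $1/N_e$ is optimal. For initially infected power-law networks with exponent $\tau\in(2,3)$, it equals $N^{-2(\tau-2)/(\tau-1)}$.

## I. Introduction

An IoBT joins many simple sensors to a few highly connected cluster heads and sinks, and an adversary can attack it by planting false data. In the model of Abuzainab and Saad [1], each node decides whether to accept or to inspect what it receives. The nodes interact through the degree-based approximation of network epidemics [2]. The finite game is too large to solve, so one computes a mean-field equilibrium (MFE) instead and needs to know the resulting error.

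Gomes, Mohr, and Souza [3] bounded this error for symmetric finite-state games on short horizons. Theorem 1 of [1] adapts their argument to finitely many classes. Following the master equation method of [4], Bayraktar and Cohen [5] and Cecchin and Pelino [6] reached arbitrary horizons for symmetric games whose master equation has a regular solution, as it does for smooth monotone data. Without such structure, equilibria can be multiple [7]. For heterogeneous diffusion games, Cirant, Jackson, and Redaelli [8] proved quantitative estimates under semi-monotonicity and weak interaction, and Djete [9] characterized the limits of approximate equilibria. Fabian, Cui, and Koeppl [10] studied discrete-time games on power-law graphs, where mean-field policies give approximate equilibria. For uncontrolled processes on weighted networks, Keliger and Horváth [11] obtained error bounds whose constants depend on the largest normalized degree.

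However, these results do not give a bound for the IoBT game that is uniform in the degrees. A node of degree $k$ has transition rates of order $k$, so the Lipschitz constants used in [1], [3], [5], [6] diverge with $K_{\max}$. The game also lacks the separable monotone structure that is used to construct regular solutions of the master equation.

The contributions of this paper are as follows.

- We prove an error bound of order $1/N_e$ under the three hypotheses listed in the abstract (Theorem 1). Every node may form its own class. With a positive initial infection level, no moment of the degree distribution has to be bounded.
- We verify the stability hypothesis for short horizons, and for all horizons in a high-cost regime (Proposition 2). The second case removes the short-horizon restriction of [1] in that regime.
- We show that the order $1/N_e$ is optimal. We also show that uniform convergence can fail when the initial infection vanishes and $\langle k^2\rangle/\langle k\rangle$ is unbounded (Proposition 3).

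The proof rests on the fact that a hub reacts strongly to the infection level only while it is susceptible, and it leaves that state quickly. We therefore measure time by the cumulative activity of susceptible nodes, which stays bounded with high probability even when the rates do not. Coupling with independent copies [11], [12], symmetrization [13], and exponentially weighted norms in the manner of Bielecki are standard tools. Comparing with the mean-field game restarted from the current configuration is the idea underlying [4]–[6], although we never differentiate a master field.

Section II gives the model, and Section III studies the mean-field game. Section IV contains the convergence theorem. Section V treats power laws and sharpness, and Section VI concludes.

## II. System Model

### A. Epidemic Model

There are $N\ge2$ nodes, and node $j$ has degree $k_j\ge1$. Put
$$w_j=\frac{k_j}{\sum_i k_i},\qquad \varepsilon^2=\frac1{N_e}=\sum_j w_j^2,\qquad \sigma_j(\Theta)=\frac{k_j}{1+k_j\Theta}.$$
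Then $w_j\le\varepsilon$ and $\frac12\le\sigma_j\le k_j$ on $[0,1]$. Also $\sigma_j(a\Theta)\le\sigma_j(\Theta)/a$ for $0<a\le1$. Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|_t$ is the supremum norm on $[t,T]$, and $\|\cdot\|_{L^2}$ is the root mean square.

The states are $\mathcal S=\{S,E,L,I\}$: susceptible, exposed, latent, and infected. A node faces a *field* $g=(\Theta,\eta)$ in $\Delta=\{\Theta,\eta\ge0,\ \Theta+\eta\le1\}$. Its components are the probabilities that a link points to an infected node and to a susceptible node. Let
$$R_j(\Theta)=\lambda_j+k_j\Theta,\qquad L_j(\Theta)=(1-\lambda_j)(1-\Theta)^{k_j}.$$
With acceptance probability $\alpha\in[0,1]$, the transition rates $G_j^{ll'}(\alpha,\Theta)$ are:

| $S\to I$ | $S\to E$ | $S\to L$ | $E\to I$ | $E\to S$ | $L\to S$ | $I\to S$ |
|---|---|---|---|---|---|---|
| $\alpha R_j$ | $(1-\alpha)R_j$ | $(1-\alpha)L_j$ | $a_j\beta_j$ | $a_j(1-\beta_j)$ | $a_j$ | $\nu_j$ |

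Here $\lambda_j,a_j,\beta_j,\nu_j\in[0,1]$. These are the rates in the transition diagram and the Hamilton–Jacobi (HJ) equations of [1], with $a_j=1-\delta_j$ and $\beta_j=\beta_j^E$. As in [1], the network enters only through its degrees.

The states $E,L,I$ are left at rate at most one. Hence, under any strategies, a node makes at most $1+2\Pi_s$ jumps in an interval of length $s$, and at most $1+\Pi_s$ exits from $S$. These bounds are in stochastic order, with $\Pi_s$ Poisson of mean $s$. The compensator of the number of exits dominates $\int R_j\mathbf 1_S$, where $\mathbf 1_S$ indicates that the node is susceptible. Therefore, over such an interval,
$$\mathbb E\!\int R_j\mathbf 1_S\le1+s,\qquad \Big\|\int R_j\mathbf 1_S\Big\|_{L^2}\le C(1+s).\tag{1}$$
We will combine (1) with
$$k_j\le\sigma_j(\Theta)\,(1+R_j(\Theta)).\tag{2}$$

**Construction.** Order the states as $L<S<E<I$. Give each node six independent unit-intensity Poisson processes of points $(s,v)$ with $v\ge0$. Three are *upward*: $L\to S$, $S\to\{E,I\}$, and $E\to I$. Three are *downward*: $S\to L$, $E\to S$, and $I\to S$. A point triggers its transition if the node is in the source state and $v$ is at most the current rate. A jump $S\to\{E,I\}$ leads to $I$ exactly when $v\le\alpha R_j$.

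Let $\lambda_0\ge0$ be a lower bound for all $\lambda_j$ and $a_j\beta_j$. The *floor chain* of a node starts in the same state as the node. It is reset to $L$ at each downward point with $v\le1$. It climbs one step at each point with $v\le\lambda_0$ of the upward process belonging to its current state. Checking each jump shows that the node never falls below its floor chain, whatever the strategies.

The floor chains are independent, with reset rate $3$ and climbing rate $\lambda_0$. Let $\psi(s,l)$ be the probability that a floor chain started at $l$ is in $I$ after time $s$. The same comparison shows that $\psi$ is nondecreasing in $l$. For independent states with laws $m=(m_j)$, define
$$\underline\Theta(t,m)=\min_{0\le s\le T-t}\sum_{j,l}w_jm_j^l\,\psi(s,l).$$
A configuration $x\in\mathcal S^N$ is identified with its point masses.

The initial states are independent with laws $m^0$. Their infection level is $\Theta_0=\sum_jw_jm_j^{0,I}$. We work in one of two regimes.

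- **(R1)** $\theta=0$ and $\langle k^2\rangle/\langle k\rangle=\sum_jw_jk_j\le\chi$. The initial laws are arbitrary.
- **(R2)** $0<\theta\le\underline\Theta(0,m^0)$ and $\chi=1/\theta$. The degrees are arbitrary.

In both regimes, $\sum_jw_j\sigma_j(\theta)\le\chi$. The setting of [1] falls under (R1).

If $\Theta_0>0$, then (R2) holds with $\theta=e^{-3T}\Theta_0$. If also $\lambda_0>0$, then $p_0=\psi(1,L)>0$ and $\psi(s,l)\ge p_0$ for $s\ge1$. In that case one may take $\theta=\min\{e^{-3}\Theta_0,p_0\}$, which does not depend on $T$.

### B. Cost Functions

We divide the cost of node $j$ by $k_j$, which does not change its decisions. The node pays $k_j\ell_j(\alpha,g)$ per unit time in $S$, pays $c_j\in[0,\bar c]$ per unit time in $I$, and pays nothing else.

**Assumption 1.** Each $\ell_j$ is $C^2$ in $\alpha$, with $0\le\ell_j\le M$, $|\partial_\alpha\ell_j|\le M$, and $\partial_\alpha^2\ell_j\ge1/M$. When $g$ is replaced by $g'$, both $\ell_j$ and $\partial_\alpha\ell_j$ change by at most
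$$M\big(|g-g'|+|L_j(\Theta)-L_j(\Theta')|\big).$$

In [1], $\ell_j=(\mathbb E_\alpha[Q]-Q_T)^2/k_j^2$. The expected quality of information $\mathbb E_\alpha[Q]$ is affine in $\alpha$ and polynomial in $(\Theta,\eta,L_j)$, with coefficients $O(k_j)$. To obtain strong convexity, [1, Appendix A] shifts the quality by a constant $S_k$. The slope in $\alpha$ is then at least $(1-\beta_j)(S_k-k_j-1)$.

Suppose that $\beta_j$ is bounded away from one and $Q_T=O(k_j)$. The shift $S_k=k+2$ suggested in [1] then gives Assumption 1 for bounded degrees. The shift $S_k=2k+1$ gives it with $M$ independent of the degrees.

## III. The Mean-Field Game with Arbitrarily Many Classes

### A. Game Formulation

For $z\in\mathbb R^{\mathcal S}$, set
$$H_j(\alpha,g,z)=k_j\ell_j(\alpha,g)+\sum_lG_j^{Sl}(\alpha,\Theta)(z^l-z^S),$$
and let $\hat\alpha_j(g,z)$ be its minimizer over $[0,1]$. Put $\mathcal H_j(S,g,z)=\min_\alpha H_j(\alpha,g,z)$. For $l\ne S$, put
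$$\mathcal H_j(l,g,z)=c_j\mathbf 1_{l=I}+\sum_{l'}G_j^{ll'}(z^{l'}-z^l).$$

Let $\mathcal P_t$ be the set of continuous paths $\gamma=(\Theta,\eta):[t,T]\to\Delta$ such that $\Theta\ge\theta/2$ and $e^s\Theta(s)$ is nondecreasing. For $\gamma\in\mathcal P_t$, the value $u_j^\gamma$ solves
$$-\partial_su_j^\gamma(s,l)=\mathcal H_j(l,\gamma(s),u_j^\gamma(s)),\qquad u_j^\gamma(T)=0.$$
Let $G_j^\gamma(s)$ be the rates under the best response $\hat\alpha_j(\gamma(s),u_j^\gamma(s))$. The following estimates replace the Lipschitz properties used in [1].

**Proposition 1.** *Let $g,g'\in\Delta$, $\sigma=\sigma_j(\min\{\Theta,\Theta'\})$, and $|z|\le C_0\sigma$. With $C$ depending only on $M$ and $C_0$:*

1. $\max_\alpha|H_j(\alpha,g,z)-H_j(\alpha,g',z)|\le Ck_j\sigma|g-g'|$.
2. *For any $z'$, the best-response rates at $(g,z)$ and $(g',z')$ differ by at most*
$$Ck_j\Big(|g-g'|+\frac{\max_{l\ne S}|z^l-z'^l|}{\sigma^2}+\frac{|z^S-z'^S|}{k_j\sigma}\Big).$$
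*In particular, they differ by at most $Ck_j(|g-g'|+|z-z'|/\sigma^2)$.*

*Let $\gamma,\gamma'\in\mathcal P_s$. With $C$ depending only on $M$ and on upper bounds for $T-s$ and $c_j(T-s)$:*

3. $0\le u_j^\gamma(s,l)\le C\sigma_j(\Theta(s))$.
4. $|G_j^\gamma(s)-G_j^{\gamma'}(s)|\le Ck_j\big(|\gamma(s)-\gamma'(s)|+(T-s)\|\gamma-\gamma'\|_s\big)$.

*Proof.* See Appendix A.

### B. Mean-Field Equilibrium

Let $m_j(s)$ be the law of the chain with rates $G_j^\gamma$ started from $m_j$ at time $t$. Define the response map
$$\Psi_{t,m}\gamma(s)=\sum_jw_j\big(m_j^I(s),m_j^S(s)\big).$$
An MFE is a fixed point of $\Psi_{t,m}$. Grouping identical nodes gives the multiclass MFE of [1] for the class frequencies of the network. We call $\|\gamma-\Psi_{t,m}\gamma\|_t$ the *residual* of $\gamma$ at $(t,m)$.

Call $(t,m)$ *admissible* if $\underline\Theta(t,m)\ge\theta/2$. For such a pair, the floor chains and the bound $\nu_j\le1$ show that $\Psi_{t,m}$ maps the closed convex set $\mathcal P_t$ into itself. Its image is equi-Lipschitz, and it is continuous by Proposition 1. Schauder's theorem therefore gives an MFE.

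**Definition.** The mean-field game is *$K$-stable* if every admissible $(t,m)$ has an MFE $\gamma^{t,m}\in\mathcal P_t$ such that
$$\|\gamma-\gamma^{t,m}\|_t\le K\|\gamma-\Psi_{t,m}\gamma\|_t\qquad\text{for all }\gamma\in\mathcal P_t.\tag{3}$$

This condition involves only the mean-field equations. It implies that the MFE is unique in $\mathcal P_t$.

**Proposition 2.** *Let Assumption 1 and either (R1) or (R2) hold.*

1. *There are $T^*>0$ and $K$, depending only on $M,\bar c,\chi$, such that the game is $K$-stable whenever $T\le T^*$.*
2. *Suppose that $\lambda_0>0$ and $\nu_j\le a_j(1-\beta_j)$ for all $j$. Let $0<\kappa\le\theta/2+\lambda_0/K_{\max}$. There is $c^*=c^*(M,\lambda_0,\kappa)$ such that, if all $c_j\ge c^*$, the game is $K$-stable for every $T$, with $K=K(M,\lambda_0,\kappa,T)$.*

*Proof.* See Appendix B.

The condition on $\nu_j$ says that inspection discards false data at least as fast as accepted false data expires. For bounded degrees, part 2 applies to any initial state, with $\kappa=\lambda_0/K_{\max}$. When $\Theta_0>0$, it applies with $\kappa=\frac12\min\{e^{-3}\Theta_0,p_0\}$. The threshold $c^*$ is then independent of both the horizon and the degrees.

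## IV. Convergence of the Finite IoBT Game

### A. Game Formulation

The field of a configuration $x$ is
$$\gamma_N(x)=(\Theta_N(x),\eta_N(x))=\sum_jw_j(\mathbf 1_{x_j=I},\mathbf 1_{x_j=S}).$$
Node $j$ faces the field $\gamma_N^j(x)=(\Theta_N^j(x),\eta_N^j(x))$ of the other nodes. It is obtained by omitting term $j$ and dividing by $1-w_j$. Thus
$$|\gamma_N^j(x)-\gamma_N(x)|\le\varepsilon,\qquad \Theta_N^j(x)\ge\Theta_N(x)\ \text{ if }x_j=S.\tag{4}$$

Write $x^{j\to l}$ for $x$ with entry $j$ replaced by $l$. Put $z_j(t,x)=(u_j^N(t,x^{j\to l}))_{l\in\mathcal S}$ and $\alpha_j^N=\hat\alpha_j(\gamma_N^j,z_j)$. The equilibrium values solve
$$-\partial_tu_j^N=\mathcal H_j(x_j,\gamma_N^j,z_j)+\sum_{i\ne j}\sum_lG_i^{x_il}(\alpha_i^N,\Theta_N^i)\big(u_j^N(t,x^{i\to l})-u_j^N(t,x)\big),$$
with $u_j^N(T,\cdot)=0$.

This system is locally Lipschitz. Any solution is an expected cost and is therefore bounded, so there is a unique solution on $[0,T]$. By Dynkin's formula, $u_j^N(t,x)$ is the least cost that node $j$ can achieve from $(t,x)$ against $(\alpha_i^N)_{i\ne j}$; compare [3], [6]. By uniqueness, identical nodes use the same strategy, as in [1]. Let $X_t=(X_j(t))_j$ be the equilibrium process started from $m^0$.

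### B. Convergence Conditions

**Theorem 1.** *Let Assumption 1 and either (R1) or (R2) hold, and let the mean-field game be $K$-stable. There is a constant $C$, depending only on $M,\bar c,\chi,T,K$, with the following property. In regime (R2), suppose that $N_e\ge C\log(2K_{\max})$. Let $\gamma\in\mathcal P_0$ have residual $\varrho$ at $(0,m^0)$, so that $\varrho=0$ for the MFE. Then*
$$\mathbb E\sup_{t\le T}|\gamma_N(X_t)-\gamma(t)|^2\le C\Big(\frac1{N_e}+\varrho^2\Big).\tag{5}$$
*For every node $j$ and time $t$,*
$$\mathbb E\,|z_j(t,X_t)-u_j^\gamma(t)|^2\le C\sigma_j(\theta)^4\Big(\frac1{N_e}+\varrho^2\Big).\tag{6}$$
*Let $J$ be any set of nodes with a common degree, and let $\sigma_J$ be their common value of $\sigma_j(\theta)$. Let $m_j(t)$ be the laws under the rates $G_j^\gamma$. Then, for all $l$ and $t$,*
$$\mathbb E\Big|\frac1{|J|}\sum_{j\in J}\big(\mathbf 1_{X_j(t)=l}-m_j^l(t)\big)\Big|^2\le\frac C{|J|}+C\sigma_J^2\Big(\frac1{N_e}+\varrho^2\Big).\tag{7}$$

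**Remark 1.** In (R2), $\sigma_j(\theta)\le\chi$, so (6) and (7) are also uniform in the degrees.

With bounded degrees and finitely many classes of positive frequency, (6) and (7) give the $O(1/N)$ bounds of [1, Theorem 1]. They do so on short horizons by part 1 of Proposition 2, and on all horizons under the conditions of part 2.

One may also take $\gamma$ to be the MFE for the limiting class frequencies. Then $\varrho$ is at most the $\ell^1$ distance between the actual and the limiting degree-weighted frequencies.

*Proof of Theorem 1.* Let $\Lambda\ge1$ be a parameter to be chosen, and define
$$b(t,m)=\varepsilon+\big(\theta-\underline\Theta(t,m)\big)_+,\qquad W(t,x)=\exp\big(\Lambda[\eta_N(x)+2(T-t)]\big).$$
Let $\bar e$ be the smallest constant such that
$$|z_j(t,x)-u_j^{\gamma^{t,x}}(t)|\le\bar e\,\sigma_j(\Theta_N(x))^2\,W(t,x)\,b(t,x)\tag{8}$$
for all admissible $(t,x)$ and all $j$ with $x_j=S$. For a fixed network, $\bar e$ is finite. We bound it using two lemmas, whose constants do not depend on $\Lambda$.

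**Lemma 2.** *Start the finite game at time $t$ from independent states with laws $m$. Let all nodes but at most one use their equilibrium strategies, and let the remaining node use any feedback. Let $\gamma\in\mathcal P_t$ have residual $\varrho$ at $(t,m)$. Let $\overline W$ be the maximum of $W(t,\cdot)$ on the support of the initial law. There is a random variable $\Xi\ge\varepsilon$ such that $\sup_s|\gamma_N(X_s)-\gamma(s)|\le\Xi$ and*
$$\|\Xi\|_{L^2}\le C\big[\varrho+(\Lambda+\bar e\,\overline W/\Lambda)\,b(t,m)\big].$$

*Proof.* See Appendix C.

**Lemma 3.** *Let $y\in\mathcal S^N$, and let $\gamma\in\mathcal P_t$ have residual $\varrho$ at $(t,y)$. Suppose that $\vartheta=\min\{\Theta_N(y),\Theta(t)\}\ge\theta/2$. Then, for every $j$,*
$$|u_j^N(t,y)-u_j^\gamma(t,y_j)|\le C\sigma_j(\vartheta)^2\big[\varrho+(\Lambda+\bar e\,W(t,y)/\Lambda)\,b(t,y)\big].$$

*Proof.* See Appendix D.

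Take an admissible $(t,x)$ with $x_j=S$. Apply Lemma 3 with $y=x^{j\to l}$ and $\gamma=\gamma^{t,x}$. Since $x_j=S$,
$$\vartheta=\Theta_N(x)\ge\theta/2,\qquad W(t,y)\le W(t,x).$$
Changing one node changes $\Psi$ and $\underline\Theta$ by at most $w_j$. Hence $\varrho\le\varepsilon\le b(t,x)$ and $b(t,y)\le2b(t,x)$.

Divide the resulting bound by $\sigma_j(\Theta_N(x))^2W(t,x)b(t,x)$ and use $W\ge1$. This gives
$$\bar e\le C_1\Lambda+C_1\bar e/\Lambda,$$
where $C_1\ge1$ does not depend on $\Lambda$. Choosing $\Lambda=2C_1$ yields $\bar e\le4C_1^2$.

Now $\Lambda$, $\bar e$, and $W$ are all bounded in terms of $M,\bar c,\chi,T,K$. Since $b(0,m^0)=\varepsilon$, Lemma 2 gives (5). Appendix E deduces (6) and (7). ∎

## V. Scale-Free Networks and Sharpness

Let $k_j=\lceil(N/j)^{1/(\tau-1)}\rceil$, a power-law sequence with exponent $\tau>2$. Then $\sum_jk_j\asymp N$ and $\log K_{\max}\asymp\log N$. Summing the squares of the degrees gives the following consequence of Theorem 1.

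**Corollary 1.** *Let Assumption 1 and either case of Proposition 2 hold, with constants independent of $N$. If $\tau\le3$, assume that $\Theta_0$ is bounded below. For large $N$, the MFE satisfies*
$$\mathbb E\sup_{t\le T}|\gamma_N(X_t)-\gamma(t)|^2\le C\begin{cases}N^{-1},&\tau>3,\\ N^{-1}\log N,&\tau=3,\\ N^{-2(\tau-2)/(\tau-1)},&2<\tau<3.\end{cases}$$

The first part of the next proposition shows that all three orders are attained.

**Proposition 3.** *Let $\gamma$ be the MFE.*

1. *For any degrees, if the nodes are initially infected independently with probability $p$, then $\mathbb E|\Theta_N(X_0)-\Theta(0)|^2=p(1-p)/N_e$.*
2. *Assume the hypotheses of Theorem 1 in regime (R1). Let all nodes start in $S$, and let all $\lambda_j\ge\lambda>0$. There are $t,c>0$, independent of $N$, such that $\mathbb E|\eta_N(X_t)-\eta(t)|^2\ge c/N_e$ for large $N$.*
3. *There is a sequence of games with all nodes initially in $S$, satisfying Assumption 1 with $M=2$ and $N_e/\log K_{\max}\to\infty$, in which the left side of (5) does not tend to zero for any $T>0$.*

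*Proof.* See Appendix F.

## VI. Conclusion

Under the hypotheses of Theorem 1, the mean-field error of the IoBT game is governed by the effective size $N_e$, and its constant does not depend on the maximum degree or the number of classes. Two questions remain open here. We have not proved stability on long horizons for arbitrary costs. We have also not treated an all-susceptible start with unbounded $\langle k^2\rangle/\langle k\rangle$. Proposition 3 rules out a general uniform bound in that case, but not a bound for power laws.

## Appendix A: Proof of Proposition 1

We drop the index $j$. Since $(1-\Theta)^{k-1}(1+k\Theta)\le2$,
$$|L(\Theta)-L(\Theta')|\le2\sigma|g-g'|,\qquad |R(\Theta)-R(\Theta')|\le k|g-g'|.$$

**1)** This follows from these bounds, Assumption 1, and $\frac12\le\sigma\le k$.

**2)** Let $\delta_1=\max_{l\ne S}|z^l-z'^l|$ and $\delta_2=|z^S-z'^S|$. Let $\hat\alpha,\hat\alpha'$ be the two minimizers. We claim that
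$$|\hat\alpha-\hat\alpha'|\le C\big(\sigma|g-g'|+\delta_1/\sigma+\delta_2/k\big).\tag{9}$$
This is trivial if $\delta_1>\sigma$, so assume $\delta_1\le\sigma$. Then $z'^I$ and $z'^E$ are $O(\sigma)$.

By strong convexity, $|\hat\alpha-\hat\alpha'|$ is at most $M/k$ times the largest change in
$$\partial_\alpha H=k\,\partial_\alpha\ell+R\,(z^I-z^E)+L\,(z^S-z^L).$$
The first term changes by at most $Ck\sigma|g-g'|$. The smaller of the two values of $R$ is at most $k/\sigma$, so the second term changes by at most $2k\delta_1/\sigma+Ck\sigma|g-g'|$. The third changes by at most $\delta_1+\delta_2+Ck\sigma|g-g'|$. This proves (9).

The rates differ by at most $C\big(k|g-g'|+(k/\sigma)|\hat\alpha-\hat\alpha'|\big)$, which gives the assertion.

**3)** We have $\Theta(r)\ge e^{-(T-s)}\Theta(s)$ for $r\ge s$. Thus (1) and (2) give, for every control,
$$\mathbb E\int_s^Tk\mathbf 1_S\,dr\le C\min\{\sigma_j(\Theta(s)),\,k(T-s)\}.\tag{10}$$
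The infection cost is at most $c_j(T-s)$, and $\sigma_j\ge\frac12$.

**4)** Suppose that the node starts at $(s,l)$, faces an adapted field $g(r)$, and uses a control $\alpha(r)$. By Dynkin's formula, its expected cost minus $u^\gamma(s,l)$ equals
$$\mathbb E\int_s^T\mathbf 1_S\Big[H(\alpha(r),g(r),u^\gamma(r))-\min_aH(a,\gamma(r),u^\gamma(r))\Big]dr.$$
For a lower bound, use the control that is optimal under $g$. For an upper bound, use the best response to $\gamma$. The optimal cost under $g$ therefore differs from $u^\gamma(s,l)$ by at most the larger, over these two controls, of
$$\mathbb E\int_s^T\mathbf 1_S\max_a\big|H(a,g(r),u^\gamma(r))-H(a,\gamma(r),u^\gamma(r))\big|\,dr.\tag{11}$$

Take $g=\gamma'$ and $\sigma=\sigma_j(\min\{\Theta(s),\Theta'(s)\})$. Parts 1 and 3 and (10) give, for $r\ge s$,
$$|u^\gamma(r)-u^{\gamma'}(r)|\le C\sigma\min\{\sigma,k(T-s)\}\,\|\gamma-\gamma'\|_s.$$
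In particular, $\delta_2\le Ck\sigma(T-s)\|\gamma-\gamma'\|_s$ at time $s$.

The HJ equations for $E,L,I$ are linear, have rates at most one, and do not contain the field. Integrating their difference gives $\delta_1\le C\sigma^2(T-s)\|\gamma-\gamma'\|_s$. Part 2 finishes the proof. ∎

## Appendix B: Proof of Proposition 2

**A common estimate.** Fix an admissible $(t,m)$, an MFE $\gamma'$, and a path $\gamma\in\mathcal P_t$ with residual $\varrho$. Put $f=|\gamma-\gamma'|$ and
$$\mu(dr)=\sum_jw_jk_jm_j^S(r)\,dr,$$
where the laws are those under $G_j^\gamma$. Let $F$ be the supremum of $f$ on the window $[\max\{t,T-h\},T]$. Suppose that, for all $j$ and $r$,
$$|G_j^\gamma(r)-G_j^{\gamma'}(r)|\le Ck_j\big(f(r)+hF\mathbf 1_{r\ge T-h}\big).\tag{12}$$
Only the rates out of $S$ differ, so Duhamel's formula gives
$$f(s)\le\varrho+C_2\int_t^s\big(f(r)+hF\mathbf 1_{r\ge T-h}\big)\,\mu(dr).$$

Let $\mu_1$ bound the total mass of $\mu$, and let $\mu_0$ bound its mass on the window. Before the window, Gronwall's inequality gives $f\le e^{C_2\mu_1}\varrho$. On the window it gives
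$$F\le e^{C_2\mu_0}\big[(1+C_2\mu_1e^{C_2\mu_1})\varrho+C_2\mu_0hF\big].$$
Hence (3) holds as soon as
$$C_2\mu_0e^{C_2\mu_0}h\le\tfrac12.\tag{13}$$

**1)** For $T\le1$, Proposition 1 gives (12) with $h=T$. By (10), we can take $\mu_0=\mu_1=C\chi$. So (13) holds for $T\le T^*(M,\bar c,\chi)$.

**2)** Along every path in $\mathcal P_t$ we have $R_j\ge\kappa k_j\ge\kappa$. By (1), we can take $\mu_1=(1+T)/\kappa$, and $\mu_0=2/\kappa$ if $h\le1$. It remains to prove (12) for a small $h$, with $C$ independent of $T$ and of the costs $c_j$.

Fix such a path and a node, and drop $j$. Let $v^l(s)$ be the expected time spent in $I$ during $[s,T]$, starting from $l$ and using $\alpha\equiv0$. Set
$$y_1=v^I-v^E,\qquad y_2=v^E-v^S,\qquad y_3=v^S-v^L.$$
These vanish at $T$. Their derivatives with respect to $T-s$ satisfy
$$\begin{aligned}y_1'&=1-(\nu+a\beta)y_1+(a(1-\beta)-\nu)y_2,\\ y_2'&=a\beta y_1-(a(1-\beta)+R)y_2+Ly_3,\\ y_3'&=Ry_2-(L+a)y_3.\end{aligned}$$
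The off-diagonal coefficients are nonnegative, so all $y_i\ge0$. Since $\nu+a\beta\le1$, we get $y_1\ge1-e^{-(T-s)}$. Therefore
$$p(s):=Ry_1+Ly_3\ge R\,(1-e^{-(T-s)}).$$

By Dynkin's formula, $\tilde u=u-cv$ is the value of the control problem whose only cost is $k\ell+\alpha cp\ge0$, paid in $S$. Under $\alpha\equiv0$, this cost is at most $2M/\kappa$ in expectation over a unit interval. Under every control, the floor chain puts the node in $I$ after one time unit with probability at least $p_0$. Dynamic programming gives, for $s\le T-1$,
$$\begin{aligned}\tilde u(s,l)&\ge p_0\tilde u(s+1,I)+(1-p_0)\min\tilde u(s+1),\\ \tilde u(s,l)&\le2M/\kappa+p_0\tilde u(s+1,I)+(1-p_0)\max\tilde u(s+1).\end{aligned}$$
For $s\ge T-1$ we have $0\le\tilde u\le2M/\kappa$. Iterating shows that $\max\tilde u(s)-\min\tilde u(s)\le C_3:=2M/(\kappa p_0)$ for all $s$.

Consequently, with $C_4=M/\kappa+(1+1/\kappa)C_3$,
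$$\partial_\alpha H\ge-kM+cp-(R+1)C_3\ge R\big[c(1-e^{-(T-s)})-C_4\big].$$
Put $h_j=2C_4/c_j$, and take $c^*\ge2C_4$, so that $h_j\le1$.

When $T-s\ge h_j$, the last bracket is positive and the best response to every path is $0$. The rates then differ by at most $Ck_jf(s)$. When $T-s<h_j$, Proposition 1 applies with $T-s\le1$ and $c_j(T-s)\le2C_4$.

This proves (12) with $h=2C_4/c^*$ and $C=C(M,\lambda_0,\kappa)$. Increasing $c^*$ gives (13). ∎

## Appendix C: Proof of Lemma 2

**Step 1: a sampling inequality.** Let $Y_j$ be independent $\mathcal S$-valued jump processes on $[t,T]$. Suppose that each makes at most $1+2\Pi_{4T}$ jumps, in stochastic order. For $f:\mathcal S\to[0,1]$, we claim that
$$\Big\|\sup_s\Big|\sum_jw_j\big(f(Y_j(s))-\mathbb Ef(Y_j(s))\big)\Big|\Big\|_{L^2}\le C\varepsilon.\tag{14}$$

Write $f(Y_j(s))=\sum_{n\ge0}\xi_{jn}\mathbf 1_{T_{jn}\le s}$. Here $T_{j0}=t$, the later $T_{jn}$ are the jump times, and $|\xi_{jn}|\le1$. Symmetrization replaces the centering by independent signs, at the cost of a factor $2$.

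For fixed $n$, condition on the processes and order the nodes by $T_{jn}$. Doob's inequality for the signed partial sums bounds the $n$-th contribution by
$$2\Big(\sum_jw_j^2\,\mathbb P(T_{jn}\le T)\Big)^{1/2}\le2\varepsilon\,\mathbb P(1+2\Pi_{4T}\ge n)^{1/2}.$$
This is summable in $n$, which proves (14).

**Step 2: the floor.** Let $\omega_s$ be the $w$-weighted empirical distribution of the floor chains. Since $\psi$ is nondecreasing in the state, the Markov property of these chains gives
$$\underline\Theta(s,X_s)\ge\underline\Theta(t,m)-\sum_l|\omega_s^l-\mathbb E\omega_s^l|.$$
By (14), the variable $b^*=\sup_sb(s,X_s)$ satisfies $\|b^*\|_{L^2}\le Cb(t,m)$.

**Step 3: coupling.** Let $\bar X_j$ have rates $G_j^\gamma$, and let it use the same initial state and Poisson points as $X_j$. The $\bar X_j$ are independent. Put
$$Z_0=\sup_s|\gamma_N(\bar X_s)-\gamma(s)|,\qquad Z=\sup_s\mathbb E[Z_0\mid\mathcal F_s]\ge Z_0,$$
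where $\mathcal F_s$ is generated by the initial states and the points up to time $s$. By (14) and Doob's inequality, $\|Z\|_{L^2}\le C(\varepsilon+\varrho)$.

Let $d_s$ be the total weight of the nodes for which $X_j$ and $\bar X_j$ have differed by time $s$. The exceptional node, if there is one, is counted from the start. Define
$$\Xi=Z+d_T+b^*.$$
Then $\Xi\ge\varepsilon$ and $\Xi\ge\sup_s|\gamma_N(X_s)-\gamma(s)|$.

For $s\le s'$ we have $\Psi_{s,\bar X_s}\gamma(s')=\mathbb E[\gamma_N(\bar X_{s'})\mid\mathcal F_s]$. Replacing $\bar X_s$ by $X_s$ changes this by at most $d_s$. Hence, for each $s$, almost surely,
$$\|\gamma-\Psi_{s,X_s}\gamma\|_s\le Z+d_s.\tag{15}$$

Let $q_j$ be the intensity with which a node not yet counted in $d_s$ separates from its copy. Then
$$d_s=d_t+\mathcal M_s+\int_t^s\sum_jw_jq_j\,dr.$$
The martingale $\mathcal M$ satisfies $\mathbb E\mathcal M_T^2\le\varepsilon^2$, because each node separates at most once and no two nodes jump together.

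Separation is possible only from $S$, and $q_j$ is at most a constant times the difference of the rates. Suppose that $(s,X_s)$ is admissible and $X_j(s)=S$. Let $\tilde\gamma=\gamma^{s,X_s}$, so that $\tilde\gamma(s)=\gamma_N(X_s)$.

By (4), (8), and parts 2 and 3 of Proposition 1, the equilibrium rates of node $j$ differ from $G_j^{\tilde\gamma}(s)$ by at most $Ck_j(\varepsilon+\bar eW(s,X_s)b^*)$. By part 4, (3), and (15), the rates $G_j^{\tilde\gamma}(s)$ and $G_j^\gamma(s)$ differ by at most $Ck_j(Z+d_s)$. Thus, for almost every such $s$,
$$q_j(s)\le Ck_j\mathbf 1_{X_j(s)=S}\big[Z+d_s+b^*+\bar eb^*W(s,X_s)\big].\tag{16}$$

**Step 4: the activity clock.** Define
$$A_s=\int_t^s\sum_jw_jk_j\mathbf 1_{X_j(r)=S}\,dr.$$
The weight $\eta_N(X_s)$ has inflow at most $1$. By (4), its outflow is at least $\Theta_N(X_s)\dot A_s$ under any strategies. Its martingale part $\mathcal M^\eta$ satisfies $\mathbb E(\mathcal M_T^\eta)^2\le(1+2T)\varepsilon^2$.

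At admissible times,
$$1+\Theta_N(X_s)\dot A_s\ge\dot A_s/(2\chi).$$
Indeed, $\dot A_s\le\chi$ in (R1), and $\Theta_N(X_s)\ge1/(2\chi)$ in (R2).

Let $\Omega_0$ be the event that every $(s,X_s)$ is admissible and $\sup|\mathcal M^\eta|\le1/\Lambda$. On $\Omega_0$,
$$\eta_N(X_s)+2(T-s)\le\eta_N(X_t)+2(T-t)-\frac{A_s}{2\chi}+\frac1\Lambda.$$
The left side is nonnegative. It follows that
$$A_T\le4\chi(1+T),\qquad \int_t^TW(s,X_s)\,dA_s\le\overline W\int_0^\infty e^{1-\Lambda a/(2\chi)}\,da\le\frac{6\chi\overline W}\Lambda.$$

Insert (16) into the equation for $d_s$, and apply Gronwall's inequality with respect to $dA$. On $\Omega_0$ this gives
$$d_T\le C\big(Z+b^*+\sup|\mathcal M|+\bar eb^*\overline W/\Lambda\big).$$

An inadmissible state can occur only in (R2), and it forces $b^*>1/(2\chi)$. Therefore
$$\mathbf 1_{\Omega_0^c}\le\Lambda\sup|\mathcal M^\eta|+2\chi b^*.\tag{17}$$
Off $\Omega_0$, use $d_T\le1$ and (17). Taking $L^2$ norms and applying Doob's inequality proves the lemma. ∎

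## Appendix D: Proof of Lemma 3

Start the game from $(t,y)$, and let the other nodes play their equilibrium strategies. The comparison (11) applies with $g(r)=\gamma_N^j(X_r)$. Lemma 2 covers both controls of node $j$ that occur there. By (4), $|g(r)-\gamma(r)|\le2\Xi$.

Let $Y$ be the weight of the nodes that are infected in $y$ and have no $I\to S$ point with $v\le1$ during $[t,T]$. Then $\Theta_N(X_r)\ge Y$ for all $r$, and $\mathbb EY\ge e^{-T}\vartheta$. By Hoeffding's inequality, the event $\Omega_1=\{Y\ge e^{-T}\vartheta/2\}$ satisfies
$$\mathbb P(\Omega_1^c)\le\exp\big(-e^{-2T}\vartheta^2/(2\varepsilon^2)\big).$$

On $\Omega_1$, while node $j$ is susceptible, both infection levels in (11) are at least $e^{-T}\vartheta/2$. By Proposition 1 and (2), the integrand is at most
$$C\sigma_j(\vartheta)^2\,\Xi\,\big(1+R_j(\Theta_N^j(X_r))\big)\mathbf 1_S.$$
Off $\Omega_1$, it is at most $Ck_j^2\Xi$. The Cauchy–Schwarz inequality and (1) now bound (11) by
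$$C\sigma_j(\vartheta)^2\|\Xi\|_{L^2}\Big[1+(1+k_j\vartheta)^2\exp\big(-e^{-2T}\vartheta^2/(4\varepsilon^2)\big)\Big].$$

It remains to bound the bracket. In (R1),
$$k_j\varepsilon=\frac{k_j(\sum_ik_i^2)^{1/2}}{\sum_ik_i}\le\frac{\sum_ik_i^2}{\sum_ik_i}\le\chi.$$
So $1+k_j\vartheta\le1+\chi\vartheta/\varepsilon$, and the Gaussian factor makes the bracket bounded. In (R2), the bracket is bounded because $\vartheta\ge\theta/2$ and $N_e\ge C\log(2K_{\max})$. Lemma 2 completes the proof. ∎

## Appendix E: Proof of (6) and (7)

Use the coupling of Appendix C from $(0,m^0)$, with no exceptional node. Since $\Lambda$, $\bar e$, and $W$ are bounded, $\|\Xi\|_{L^2}\le C(\varepsilon+\varrho)$.

**Proof of (6).** Let $y=X_t^{j\to l}$. By (15), the residual of $\gamma|_{[t,T]}$ at $(t,y)$ is at most $\Xi$. Also $b(t,y)\le2\Xi$. If $\Theta_N(y)\ge\theta/2$, Lemma 3 bounds the value error by $C\sigma_j(\theta)^2\Xi$. This settles (R1).

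In (R2), the condition on $N_e$ ensures that $\varepsilon\le\theta/4$. So $\Theta_N(y)<\theta/2$ forces $\omega_t^I<3\theta/4$, whereas $\mathbb E\omega_t^I\ge\theta$. By Hoeffding's inequality, this has probability at most $e^{-\theta^2N_e/8}$. The value error is always at most $Ck_j$, and the condition on $N_e$ gives $k_j^2e^{-\theta^2N_e/8}\le C/N_e$.

**Proof of (7).** The independent copies contribute at most $1/|J|$. It remains to bound the mean square of the fraction $d^J$ of nodes in $J$ that separate by time $T$. Its martingale part has variance at most $1/|J|$.

On $\Omega_0$, (16) and (2) bound its compensator by
$$C\sigma_J\Xi\Big(T+\frac1{|J|}\sum_{j\in J}\int_0^TR_j\mathbf 1_S\,dr\Big).$$
The susceptible fraction of $J$ has inflow at most one. Hence the average inside the parentheses is at most $1+T+|\mathcal M'_T|$. Here $\mathcal M'$ is the martingale part of that fraction, and its variance is at most $(1+2T)/|J|$.

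So the compensator is at most $C\sigma_J\Xi$ on $\Omega_0\cap\{|\mathcal M'_T|\le1\}$. By (17) and Chebyshev's inequality, the complement has probability at most $C(\varepsilon^2+1/|J|)$. Since $d^J\le1$, (7) follows. ∎

## Appendix F: Proof of Proposition 3

**1)** This is the variance of a weighted sum of independent indicators.

**2)** In (R1) we have $\langle k\rangle\le\chi$. Hence $w_j\ge1/(\chi N)$, $\varepsilon^2\le\chi/N$, and at least $N/2$ nodes have degree at most $2\chi$. For these nodes and small $t$,
$$\mathbb P(\bar X_j(t)=S)\ge e^{-(2+2\chi)t}\ge\tfrac12,\qquad \mathbb P(\bar X_j(t)\ne S)\ge(1-e^{-\lambda t})e^{-t}\ge\lambda t/2.$$

Let $B_j=\mathbf 1_{\bar X_j(t)=S}$, and let $B_j'$ be independent copies. Symmetrization and Khintchine's inequality give
$$\mathbb E|\eta_N(\bar X_t)-\eta(t)|\ge\frac{c_1}{\chi N}\,\mathbb E\Big(\sum_j\mathbf 1_{B_j\ne B_j'}\Big)^{1/2}\ge c_2\sqrt{t/N}.$$
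The last step holds for large $Nt$ by Chebyshev's inequality, with $c_2$ independent of $t$.

Every configuration is admissible in (R1). So (16) gives $\mathbb Ed_t\le C\chi t\,\mathbb E\Xi\le C't/\sqrt N$. Therefore
$$\mathbb E|\eta_N(X_t)-\eta(t)|\ge(c_2\sqrt t-C't)/\sqrt N.$$
Fix $t$ small, square, and use $1/N\ge1/(\chi N_e)$.

**3)** Take $n$ hubs of degree $k=n^3$ and $k$ other nodes of degree $n$. These are the degrees of a complete bipartite graph. Each group has weight $\frac12$, and $N_e\ge2n$. Let $\lambda_j=1$, $\nu_j=c_j=0$, and $\ell_j=(1-\alpha)^2$. In both games all values vanish and $\alpha\equiv1$.

In the mean-field game, the infection probability $y$ of a hub satisfies $\dot y\ge(1-y)(1+ky/2)$. As long as $y\le\frac12$, this gives $1+ky/2\ge e^{kt/4}$. Hence, at $t_n=4(\log k)/k$, we have $y(t_n)>\frac12$ and $\Theta(t_n)>\frac14$.

In the finite game, the expected number of infected low-degree nodes at time $s$ is at most $k(1+n)s$. Until the first hub is infected, the infection rate of each hub is at most one plus the number of such nodes. The probability that some hub is infected by time $t_n$ is therefore at most
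$$n\big(t_n+k(1+n)t_n^2\big)=O\big((\log n)^2/n\big).$$
The expected infected weight of the low-degree nodes is at most $(1+n)t_n/2\to0$. Thus $\Theta_N(X_{t_n})\to0$ in probability. Since $t_n\to0$, the left side of (5) is at least $\frac1{16}-o(1)$ for every $T>0$. ∎

## References

[1] N. Abuzainab and W. Saad, "A multiclass mean-field game for thwarting misinformation spread in the Internet of Battlefield Things (IoBT)," arXiv:1802.06887, 2018.

[2] R. Pastor-Satorras and A. Vespignani, "Epidemic spreading in scale-free networks," *Phys. Rev. Lett.*, vol. 86, 2001.

[3] D. A. Gomes, J. Mohr, and R. R. Souza, "Continuous time finite state mean field games," *Appl. Math. Optim.*, vol. 68, 2013.

[4] P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton Univ. Press, 2019.

[5] E. Bayraktar and A. Cohen, "Analysis of a finite state many player game using its master equation," arXiv:1707.02648.

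[6] A. Cecchin and G. Pelino, "Convergence, fluctuations and large deviations for finite state mean field games via the master equation," arXiv:1707.01819.

[7] A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino, "On the convergence problem in mean field games: a two state model without uniqueness," arXiv:1810.05492.

[8] M. Cirant, J. Jackson, and D. F. Redaelli, "A non-asymptotic approach to monotone stochastic differential games with many players," arXiv:2505.01526.

[9] M. F. Djete, "Non-exchangeable mean field games with moderate interactions and common noise," arXiv:2605.14901.

[10] C. Fabian, K. Cui, and H. Koeppl, "Learning sparse graphon mean field games," arXiv:2209.03880.

[11] D. Keliger and I. Horváth, "Accuracy criterion for mean field approximations of Markov processes on hypergraphs," arXiv:2201.02041.

[12] A.-S. Sznitman, "Topics in propagation of chaos," in *Lecture Notes in Math.*, vol. 1464. Springer, 1991.

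[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
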